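\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RH}{\mathbb{R}H_\infty}
\newcommand{\Di}{\Delta_{\mathrm{i}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\textbf{Optimal Tracking over Two Noisy Channels:\\ A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Hu, Guan, Chi and He gave a formula for the best weighted tracking performance of a two-parameter controller linked to its plant by two band-limited channels with colored noise. We derive the optimum by evaluating two cross terms and completing two squares. The plant is scalar, rational and strictly proper, the channel filters are stable and cancel no unstable pole, and the inputs are uncorrelated. The noise terms of the formula are obtained in full, for zeros and poles of any multiplicity. The reference terms need correction. They hold for a white reference if zeros are counted with multiplicity and improper feedforward is admitted, but they are then infinite unless both power weights vanish. They fail for the random constant reference assumed in the original statement. We prove the correct value for that reference and, more generally, for references with autocorrelation $\sigma_r^2e^{-\alpha|\tau|}$, $\alpha\ge0$. Exact examples illustrate the results.
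\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, the noise and bandwidth of the links limit what any controller can achieve. Formulas for these limits show how the links interact with the unstable poles and non-minimum phase (NMP) zeros of the plant.

Earlier work follows two lines. The first is Wiener--Hopf design, in which a quadratic cost is minimized over all stabilizing controllers by spectral factorization; see \cite{YBJ}, and \cite{YB} for two-parameter controllers. The second expresses the minimum through the data of the plant. Step tracking is treated in \cite{CQT}, and with a penalty on control energy in \cite{CHC}. The signal-to-noise ratio needed for stabilization is found in \cite{BMF}, for colored noise in \cite{RBM}, and for repeated poles and zeros in \cite{Rojas}. Tracking over one band-limited noisy channel is studied in \cite{GCFL}. Theorem 3.1 of Chen, Hu, Guan, Chi and He \cite{source} covers two such channels and weights the power sent through each. Related formulas for multivariable plants appear in \cite{CGWLY}.

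The proof in \cite{source} carries the controller parameters through a chain of all-pass extractions, orthogonal splittings and two matrix isometries. The derivations in \cite{GCFL,CGWLY} are of the same kind. The chain ends with parameters that may be improper or unstable. Moreover, the theorem is stated for a random constant reference, while its proof uses the norm that belongs to a white reference. \emph{As literally stated, the theorem is false} (Example 2). We therefore prove it in corrected form.

Our aim is a short proof that keeps the full class of plants and channels of \cite{source}, described in Assumptions \ref{as1} and \ref{as2}. There are three contributions. First, the feedback parameter is eliminated by evaluating one inner product. This gives a two-term expression for the optimal noise cost, which Pythagoras' theorem expands into the four noise terms of \cite{source}. Second, for a constant or exponentially correlated reference, the feedforward parameter is eliminated by evaluating a function at one point, with no projection. Third, we determine in what sense the reference terms of \cite{source} hold for a white reference. All infima are justified by explicit minimizing families, also when there are zeros or poles on the imaginary axis.

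The tools are classical. Completing the square is the Wiener--Hopf method of \cite{YBJ,YB}. Removing all-pass factors one at a time is familiar from \cite{CQT}, and analytic-function integrals are used for the step tracking cost in \cite{CHC}. Closed forms for repeated poles appear in \cite{Rojas}. What we add is the direct route to the theorem of \cite{source} and the correction of its statement.

Section \ref{se2} sets up the problem. Section \ref{se3} states and proves the theorem. Examples are worked out in Section \ref{se4}, and Section \ref{se5} concludes.

We use the following notation. For a rational column $f$, let $f^H(s)=\overline{f(-\bar s)}^{\,T}$, and let $|f|$ be its Euclidean length on the imaginary axis. Put
\[
\langle f,g\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}f^H(j\omega)g(j\omega)\,\dd\omega,\qquad
\|f\|_2^2=\langle f,f\rangle\in[0,\infty],
\]
with the convention $0\cdot\infty=0$. A rational function is \emph{stable} if it has no pole in $\re s\ge0$, and \emph{antistable} if it has none in $\re s\le0$. By Cauchy's theorem, strictly proper stable functions are orthogonal to strictly proper antistable ones. The real rational proper stable functions form $\RH$. A member of $\RH$ is \emph{outer} if it has no zero in $\mathbb{C}_+=\{\re s>0\}$.

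\section{Problem Formulation}\label{se2}

The loop consists of a plant $P$, a controller $[K_1\ K_2]$, bandwidth filters $F_1,F_2$ and noise filters $H_1,H_2$:
\begin{equation}\label{loop}
u=K_1r+K_2(F_2y+H_2n_2),\qquad y=P(F_1u+H_1n_1),\qquad e=r-y .
\end{equation}

\begin{assumption}\label{as1}
$P$ is scalar, real rational and strictly proper, and $F_1,F_2,H_1,H_2\in\RH$. The product $F_2PF_1$ is not identically zero, and no pole of $P$ in $\re s\ge0$ is a zero of $F_1F_2$.
\end{assumption}

\begin{assumption}\label{as2}
The signals $r,n_1,n_2$ are stationary and uncorrelated, with zero mean. The noises are white, with spectral densities $\sigma_1^2$ and $\sigma_2^2$.
\end{assumption}

The absence of cancellations is implicit in the coprime factorizations of \cite{source}. Given weights $\ep_1>0$, $\ep_2,\ep_3\ge0$ and power levels $\Gamma_u,\Gamma_y$, the performance index is
\begin{equation}\label{index}
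J=\ep_1E\{e^2\}+\ep_2\big(E\{u^2\}-\Gamma_u\big)+\ep_3\big(E\{y^2\}-\Gamma_y\big).
\end{equation}
Here an input with spectrum $S$, passed through a stable filter $T$, has power $\frac1{2\pi}\int|T|^2S\,\dd\omega$.

Write $P=\hat N/M$ with $\hat N,M\in\RH$ coprime. Put $G=F_1\hat N$ and $N=F_2G$, and choose $X,Y\in\RH$ with
\begin{equation}\label{bez}
XM-YN=1 .
\end{equation}
By the Youla parameterization \cite{Vid}, the stabilizing controllers are
\begin{equation}\label{youla}
[K_1\ K_2]=(X-RN)^{-1}[\,Q\quad Y-RM\,],\qquad Q,R\in\RH .
\end{equation}
Let $J^*$ be the infimum of $J$ over these controllers.

We now recall the objects that occur in the formula of \cite{source}. For nonzero $f\in\RH$, let $L_f$ be the product of the factors $(s-a)/(s+\bar a)$ over the zeros $a\in\mathbb{C}_+$ of $f$, counted with multiplicity. Then $|L_f|=1$ and $f/L_f$ is outer. Set
\[
L=L_N,\quad B=L_M,\quad N_m=N/L,\quad M_m=M/B,\quad N_0=\hat N/L_{\hat N},\quad G_0=G/L_G .
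\]
Let $z_i$ and $p_i$ be the distinct zeros of $N$ and $M$ in $\mathbb{C}_+$, with multiplicities $m_i$ and $n_i$. Let $\mathcal Z$ list the NMP zeros of $F_1P$, that is, the zeros of $L_G$, each as often as its multiplicity.

By spectral factorization \cite{Vid}, for any nonzero column $V$ over $\RH$ there is an outer $D$ with $|D|=|V|$, and $V/D$ is a column over $\RH$ of length one. For $V=0$ take $D=0$. Define $W$, and the outer factors $\Lambda_0$ and $\Omega_0$, by
\begin{align*}
W&=\sigma_1\sqrt{\ep_1+\ep_3}\,N_0H_1,\\
|\Lambda_0|^2&=(\ep_1+\ep_3)|G|^2+\ep_2|M|^2,\\
|\Omega_0|^2&=\sigma_2^2|H_2\Lambda_0|^2+\sigma_1^2\ep_2|F_2\hat NH_1|^2 .
\end{align*}
As in \cite{source}, we need $\Omega_0Y$ to be strictly proper. This can always be arranged. Indeed $M(\infty)\neq0$, and replacing $(X,Y)$ by $(X-tN,\,Y-tM)$ with $t=Y(\infty)/M(\infty)$ leaves the set \eqref{youla} unchanged. Finally, put
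\begin{equation}\label{AV}
A=\begin{pmatrix}WXL^{-1}\\ \Omega_0YB^{-1}\end{pmatrix}=\Gamma^\perp+\Gamma,\qquad
V=\begin{pmatrix}WN_m\\ \Omega_0M_m\end{pmatrix}=\Di\Delta_0,\qquad
\Di^H\Gamma=\Gamma_3^\perp+\Gamma_3 .
\end{equation}
Here $\Delta_0$ is outer and $|\Di|=1$. The two sums are the partial fraction splittings into a strictly proper antistable part, marked $\perp$, and a strictly proper stable part. The entries of $\Gamma^\perp$ are $\Gamma_1^\perp,\Gamma_2^\perp$. The poles of $\Gamma_3^\perp$ are denoted by $s_i$ and their orders by $o_i$. If $V=0$, the noises do not affect $J$ and all noise terms below are read as zero, so we suppose $V\ne0$.

\section{Tracking performance limitations}\label{se3}

Let $f$ have poles of order at most $\mu_i$ at distinct points $a_i\in\mathbb{C}_+$. Write
\begin{align*}
r_{id}&=\frac1{(\mu_i-d)!}\,\frac{\dd^{\mu_i-d}}{\dd s^{\mu_i-d}}\Big((s-a_i)^{\mu_i}f(s)\Big)\Big|_{s=a_i},\\
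\Sigma(f;a,\mu)&=\sum_i\sum_{d=1}^{\mu_i}\frac{r_{id}}{(d-1)!}\sum_l\sum_{k=1}^{\mu_l}
\frac{\dd^{d-1}}{\dd s^{d-1}}\frac{(-1)^{k-1}\bar r_{lk}}{(s+\bar a_l)^k}\Big|_{s=a_i}.
\end{align*}
The three fourfold sums of \cite{source} are
\[
\Sigma_z=\Sigma(WM^{-1}L^{-1};z,m),\qquad
\Sigma_p=\Sigma(-\Omega_0N^{-1}B^{-1};p,n),\qquad
\Sigma_s=\Sigma(\Di^H\Gamma;s,o),
\]
and its remaining constant is
\[
\Upsilon_1=\left\|\begin{pmatrix}
\sqrt{\ep_1}\,\big(1-\ep_1|G_0/\Lambda_0|^2\big)\\[2pt]
\sqrt{\ep_2}\,M_mG_0^H/|\Lambda_0|^2\\[2pt]
\sqrt{\ep_2}\,|G_0/\Lambda_0|^2\end{pmatrix}\right\|_2^2 .
\]

\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\ep_1>0$ and $\ep_2,\ep_3\ge0$. Then
\[
J^*=J_n^*+J_r^*-\ep_2\Gamma_u-\ep_3\Gamma_y,
\]
where the noise cost is
\begin{equation}\label{Jn}
J_n^*=\|A\|_2^2-\|\Gamma_3\|_2^2
=\Sigma_z+\Sigma_p+\Sigma_s+\big\|(I-\Di\Di^H)\Gamma\big\|_2^2,
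\end{equation}
and the reference cost $J_r^*$ is as follows.
\begin{enumerate}
\item[(a)] Let $r$ have autocorrelation $\sigma_r^2e^{-\alpha|\tau|}$ with $\alpha\ge0$; the case $\alpha=0$ is the random constant. Then
\begin{equation}\label{Ja}
J_r^*=\sigma_r^2(\ep_1-c^2),\qquad c=\ep_1G(\alpha)/\Lambda_0(\alpha),
\end{equation}
where $c=0$ if $\Lambda_0(\alpha)=0$.
\item[(b)] Let $r$ be white with spectral density $\sigma_r^2$. If $\ep_2=\ep_3=0$, admit improper stable $Q$ in \eqref{youla}. Then
\begin{equation}\label{Jb}
J_r^*=2\ep_1\sigma_r^2\sum_{z\in\mathcal Z}\re z+\sigma_r^2\Upsilon_1 .
\end{equation}
Here $\Upsilon_1=0$ if $\ep_2=\ep_3=0$, and $\Upsilon_1=\infty$ otherwise. If $\sigma_r>0$, every proper $Q$ has infinite cost.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{bez} and \eqref{youla}, the solution of \eqref{loop} is
\begin{align*}
u&=MQr+(Y-RM)(F_2\hat NH_1n_1+MH_2n_2),\\
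y&=GQr+(X-RN)\hat NH_1n_1+(Y-RM)GH_2n_2 .
\end{align*}
The inputs are uncorrelated and $|L|=|B|=1$. Hence $J=J_n(R)+J_r(Q)-\ep_2\Gamma_u-\ep_3\Gamma_y$, where
\begin{align}
J_n(R)&=\|W(X-RN)\|_2^2+\|\Omega_0(Y-RM)\|_2^2=\|A-VR\|_2^2,\notag\\
J_r(Q)&=\frac1{2\pi}\int\big(\ep_1-2\ep_1\re(GQ)+|\Lambda_0Q|^2\big)S_r\,\dd\omega,\label{JrQ}
\end{align}
and $S_r$ is the spectrum of $r$. We write each cost as a constant plus a square, and then make the squares small.

\emph{The noise.} If $\Delta_0R$ is strictly proper, then so is $VR$, and both are stable. Antistable parts therefore drop out of the cross term:
\[
\langle A,VR\rangle=\langle\Gamma,VR\rangle=\langle\Di^H\Gamma,\Delta_0R\rangle=\langle\Gamma_3,\Delta_0R\rangle .
\]
Since $|V|=|\Delta_0|$, it follows that
\begin{equation}\label{sq1}
J_n(R)=\|A\|_2^2-\|\Gamma_3\|_2^2+\|\Gamma_3-\Delta_0R\|_2^2 .
\end{equation}
For all other $R$, both sides are infinite.

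\emph{The reference in (a).} Here $S_r\,\dd\omega/2\pi=\sigma_r^2\,\dd\nu$, where $\dd\nu=\alpha\,\dd\omega/(\pi(\omega^2+\alpha^2))$ if $\alpha>0$, and $\nu$ is the unit mass at $0$ if $\alpha=0$. Poisson's formula gives $\int f\,\dd\nu=f(\alpha)$ for $f\in\RH$. Also $\ep_1G(\alpha)=c\Lambda_0(\alpha)$, because $\Lambda_0(\alpha)=0$ forces $\alpha=0$ and $G(0)=0$. Thus the cross term is $\ep_1\int GQ\,\dd\nu=c\int\Lambda_0Q\,\dd\nu$, and
\begin{equation}\label{sq2}
J_r(Q)=\sigma_r^2\Big(\ep_1-c^2+\int|c-\Lambda_0Q|^2\,\dd\nu\Big).
\end{equation}

\emph{The reference in (b).} We may suppose $\sigma_r>0$. The bracket in \eqref{JrQ} is at least $\ep_1\kappa$, where $\kappa=1-\ep_1|G_0/\Lambda_0|^2\ge0$. As $\omega\to\infty$, $\kappa$ tends to $1$ if $\ep_2>0$, and to $\ep_3/(\ep_1+\ep_3)$ if $\ep_2=0$. So if $\ep_2+\ep_3>0$, both $J_r(Q)$ and $\Upsilon_1$ are infinite.

If $\ep_2=\ep_3=0$, then $\kappa=0$, $\Upsilon_1=0$ and $J_r(Q)=\ep_1\sigma_r^2\|1-GQ\|_2^2$. This is infinite for proper $Q$, since $G(\infty)=0$. For $z\in\mathbb{C}_+$ and any stable $h$, orthogonality gives
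\[
\Big\|1-\frac{s-z}{s+\bar z}\,h\Big\|_2^2=\Big\|\frac{2\re z}{s-z}+(1-h)\Big\|_2^2=2\re z+\|1-h\|_2^2,
\]
where all members are infinite unless $1-h$ is strictly proper. Applying this to each factor of $L_G$ yields
\begin{equation}\label{sq3}
J_r(Q)=\ep_1\sigma_r^2\Big(2\sum_{z\in\mathcal Z}\re z+\|1-G_0Q\|_2^2\Big).
\end{equation}

\emph{The last terms of \eqref{sq1}--\eqref{sq3} have infimum zero.} Let $D=g/q$ be outer, with coprime polynomials $g,q$, and let $\rho=\deg q-\deg g$. For $0<\eta\le1$ put
\[
\phi_\eta(s)=\frac{g(s)}{g(s+\eta)(1+\eta s)^\rho}.
\]
The roots of $g$ lie in $\re s\le0$. Hence $\phi_\eta/D\in\RH$ and $|\phi_\eta|\le1$, and $\phi_\eta\to1$ almost everywhere on the axis as $\eta\to0$. In \eqref{sq1} take $D=\Delta_0$ and $R=\Gamma_3\phi_\eta/D$. In \eqref{sq2} with $\alpha>0$ take $D=\Lambda_0$ and $Q=c\phi_\eta/D$. Both squares tend to zero by dominated convergence. If $\alpha=0$, a constant $Q$ with $\Lambda_0(0)Q=c$ suffices. In \eqref{sq3} take $D=G_0$ and $Q=q(s)/g(s+\eta)$. Then $1-G_0Q=1-g(s)/g(s+\eta)$ is bounded by $2$ and is $O(1/|\omega|)$ uniformly in $\eta$, so dominated convergence applies again. This proves \eqref{Ja}, \eqref{Jb} and the first equality in \eqref{Jn}.

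\emph{The long form of $J_n^*$.} No controller is involved here. Since $|\Di|=1$, Pythagoras' theorem applied to \eqref{AV} gives
\[
\|A\|_2^2-\|\Gamma_3\|_2^2=\|\Gamma_1^\perp\|_2^2+\|\Gamma_2^\perp\|_2^2+\|\Gamma_3^\perp\|_2^2+\big\|(I-\Di\Di^H)\Gamma\big\|_2^2 .
\]
By \eqref{bez},
\[
WXL^{-1}=WM^{-1}L^{-1}+WYN_m/M,\qquad
\Omega_0YB^{-1}=-\Omega_0N^{-1}B^{-1}+\Omega_0XM_m/N,
\]
and the last summands are analytic at the $z_i$ and the $p_i$, respectively. So $\Gamma_1^\perp,\Gamma_2^\perp,\Gamma_3^\perp$ each have the form $f=\sum_{i,d}r_{id}(s-a_i)^{-d}$, with the coefficients that define $\Sigma_z,\Sigma_p,\Sigma_s$. For such $f$, the function $-f^H=\sum_{l,k}(-1)^{k-1}\bar r_{lk}(s+\bar a_l)^{-k}$ is stable. Closing the contour to the right gives
\[
\|f\|_2^2=\sum_i\operatorname*{Res}_{s=a_i}\big(-f^Hf\big)=\Sigma(f;a,\mu).\qedhere
\]
\end{proof}

\begin{remark}
Equations \eqref{Jn} and \eqref{Jb} together are the formula of \cite[Theorem 3.1]{source}, with three slips repaired. A plus sign is missing there between $\Sigma_p$ and $\Sigma_z$. The points $s_i$ are called zeros rather than poles. The sum of real parts omits the multiplicities, which \eqref{sq3} shows to be necessary. The weights in the last two rows of $\Upsilon_1$ also vary between the statement and the proof in \cite{source}. This is harmless, since we used only that these rows vanish when $\ep_2=\ep_3=0$.
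\end{remark}

\begin{remark}\label{short}
The short form in \eqref{Jn} can be computed without $L$ or $B$, and without factorizing $|\Omega_0|^2$. Indeed $\|A\|_2^2=J_n(0)$ and $|\Delta_0|^2=|WN|^2+|\Omega_0M|^2$. Since $\Di^H\Gamma^\perp$ is antistable, $\Gamma_3$ is the stable part of
\[
\Di^HA=\big(W^HW\,N^HX+\Omega_0^H\Omega_0\,M^HY\big)/\Delta_0^H .
\]
One spectral factorization and one partial fraction expansion therefore suffice.
\end{remark}

\begin{remark}
The finite value in \eqref{Jb} is a wide-band limit of \eqref{Ja}, in which only proper controllers are used. If $\ep_2=\ep_3=0$ and $\alpha>0$, then $c^2=\ep_1L_G(\alpha)^2$. Take $\sigma_r^2=\alpha\sigma^2/2$, so that $S_r\to\sigma^2$ as $\alpha\to\infty$. Then
\[
J_r^*=\tfrac12\ep_1\sigma^2\alpha\big(1-L_G(\alpha)^2\big)\longrightarrow2\ep_1\sigma^2\sum_{z\in\mathcal Z}\re z .
\]
\end{remark}

\section{Numerical Studies}\label{se4}

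All three examples use
\[
P=\frac{s-3}{(s+3)(s-1)},\qquad M=\frac{s-1}{s+1},\qquad \hat N=\frac{s-3}{(s+3)(s+1)},
\]
with $\sigma_1^2=3$ and $\sigma_2^2=1$. Unless stated otherwise, $(\ep_1,\ep_2,\ep_3)=(1,0,0)$.

\medskip\noindent
\textbf{Example 1:} We check \eqref{Jn} when all four channel filters equal $1$. Take $X=(s+9)/(s+3)$ and $Y=4$. Then
\begin{gather*}
\Gamma^\perp=\begin{pmatrix}3\sqrt3/(s-3)\\ 4/(s-1)\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}-2\sqrt3/(s+1)\\ 0\end{pmatrix},\qquad
\Di=\frac1{s+2}\begin{pmatrix}\sqrt3\\ s+1\end{pmatrix},\\
\Delta_0=\frac{s+2}{(s+1)^2},\qquad
\Di^H\Gamma=\frac{2}{s-2}-\frac{2}{s+1}.
\end{gather*}
The short form gives $\frac{37}2-2$ and the long form gives $\frac92+8+1+3$. Both equal $\frac{33}2$. The minimizer is $R=-2(s+1)/(s+2)$, and direct substitution confirms the value:
\[
J_n(R)=\Big\|\frac{\sqrt3\,(s+12)}{(s+2)(s+3)}\Big\|_2^2+\Big\|\frac6{s+2}\Big\|_2^2=\frac{15}2+9 .
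\]
Here $\Di^H\Gamma$ has no finite zero, so the $s_i$ must indeed be poles.

\medskip\noindent
\textbf{Example 2:} Let $F_1=(s-4)/(s+4)$, $F_2=(s-5)/(s+5)$ and $H_1=H_2=1$, and let $r$ be a random constant with $\sigma_r^2=1$. The hypotheses of \cite[Theorem 3.1]{source} hold, all NMP zeros are simple, and $J_n^*$ is finite. Since $G(0)=1$, the choice $Q=1$ tracks $r$ exactly, so $J_r^*=0$. The reference terms of \cite{source} give $2(3+4)=14$ instead.

With the weights $(\frac34,\frac14,0)$ we have $\Lambda_0=(s+2)/(2(s+1))$, and \eqref{Ja} gives $J_r^*=\frac3{16}$, whereas $\Upsilon_1=\infty$. The parameter $Q=\sqrt{\ep_1}\,G_0^H/(\Lambda_0^H\Lambda_0)$ proposed in \cite{source} is then a multiple of $(s+1)/(4-s^2)$, which is unstable.

\medskip\noindent
\textbf{Example 3:} Return to Example 1, but take $H_1=H_2=1/(s+2)$. Remark \ref{short} gives
\[
\Delta_0=\frac1{(s+1)^2},\qquad \Gamma_3=-\frac2{s+1}+\frac1{20(s+2)} .
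\]
The quotient $\Gamma_3/\Delta_0$ is improper. By \eqref{sq1}, no $R\in\RH$ attains $J_n^*$, so the approximation step in the proof cannot be omitted.

\section{Conclusions}\label{se5}

Under Assumptions \ref{as1} and \ref{as2}, the two-channel tracking problem is solved by evaluating one cross term for the noises and one for the reference. This proves the noise terms of \cite{source} in full. The reference terms of \cite{source}, with multiplicities restored, belong to a white reference, and they are finite and correct only for pure tracking with improper feedforward. For the random constant reference, and for exponentially correlated references, they must be replaced by \eqref{Ja}. Multivariable plants are not treated here.

\end{document}
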